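# The exact range of the relaxation factor in the hybrid inexact Logarithmic–Quadratic Proximal method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid inexact Logarithmic–Quadratic Proximal method of Xu, He and Yuan keeps its iterates positive by moving only a fraction $\sigma\in(0,1)$ of the way to a projected extragradient point. We ask how far this damping can be offset by enlarging the relaxation factor $\gamma$ of the extragradient step. Fix a logarithmic weight $\mu\in(0,1)$ and a relative error tolerance below $1$. We prove that the method converges on all solvable continuous monotone complementarity problems, in all dimensions and for all proximal parameters bounded away from zero, if and only if $\gamma\le 4-2\sigma$. For each larger $\gamma$ we construct a smooth strongly convex minimization problem on which the method, with exactly solved subproblems and periodic proximal parameters, has an attracting cycle. If the subproblems are solved exactly and the proximal parameter is constant, the method converges when $\sigma\gamma<2-\frac92\mu$ and can cycle when $\sigma\gamma>2+2\mu$.

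*Keywords:* Logarithmic–Quadratic Proximal method; Nonlinear complementarity problem; Relaxation factor; Attracting cycle

## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0. \tag{1}$$

Our standing assumptions are that $F$ is continuous and monotone and that the solution set $\Omega^*$ is not empty. They imply

$$(x-x^*)^\top F(x)\ge0,\qquad \forall x\ge0,\ \forall x^*\in\Omega^*. \tag{2}$$

A step of the proximal point algorithm for (1) is itself a complementarity problem. The Logarithmic–Quadratic Proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [2] replaces it by the equations

$$\beta_kF(x)+x-(1-\mu)x^k-\mu X_k^2x^{-1}=0. \tag{3}$$

Here $x^k>0$, $\beta_k>0$, $\mu\in(0,1)$, $X_k=\operatorname{diag}(x^k)$, and $x^{-1}$ is taken componentwise.

Xu, He and Yuan [14] solve (3) up to a fixed relative error. They use the approximate solution $\tilde x^k$ as the predictor in an extragradient step of the type studied by He and Liao [8]. The projected point may have zero components, whereas (3) needs a positive center, so they set

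$$x^{k+1}=(1-\sigma)x^k+\sigma P_{R^n_+}\Big[x^k-\frac{\gamma\alpha_k^*}{1+\mu}\,\beta_kF(\tilde x^k)\Big],\qquad\sigma\in(0,1), \tag{4}$$

with a computable step length $\alpha_k^*$. They prove convergence for $\gamma\in[1,2)$. Their bound on the progress of an iteration is proportional to $\sigma$ [14, Remark 5.1], and their experiments favor $\sigma$ near $1$.

Can the loss caused by $\sigma$ be made up by a larger $\gamma$? While the projection is inactive, (4) depends only on the product $\sigma\gamma$. One might therefore expect convergence whenever $\sigma\gamma<2$. We show that this is false and determine the true range.

* If the proximal parameters may vary, subject to $\inf_k\beta_k>0$ as in [14], convergence on all problems holds exactly for $\gamma\le4-2\sigma$ (Theorems 4.1 and 4.2). This bound depends neither on $\mu$ nor on the tolerance. Beyond it the method can fail from an open set of starting points, even with exact predictors and with $F$ the gradient of a smooth strongly convex function. The dimension of the example depends on $\mu$, $\sigma$ and $\gamma$.
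* If the predictors are exact and $\beta_k$ is constant, the expectation is correct up to $O(\mu)$, uniformly in $\sigma$. The method converges for $\sigma\gamma<2-\frac92\mu$ and can cycle for $\sigma\gamma>2+2\mu$ (Theorem 5.1).

Related LQP prediction–correction methods and their step sizes are studied in [9,10]. We know of no earlier determination of the admissible pairs $(\sigma,\gamma)$ in (4).

The number $4-2\sigma$ is familiar from forward–backward splitting. For a $1$-cocoercive operator, with step $\gamma$ and relaxation $\sigma$, the condition $\gamma<4-2\sigma$ is sufficient for convergence; see Giselsson [5] and Giselsson and Moursi [6]. Our Lemma 3.1 is an estimate of the same kind. On the other hand, for convex minimization Salzo [12] showed that the relaxed forward–backward method needs only a bound on the product of step and relaxation. The main contribution here is that the smaller range is necessary for (4), even in convex minimization.

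Three tools are borrowed. Disproving convergence by interpolating a cycle is a known strategy [7]. Our interpolation is a version of Afriat's construction [1], smoothed as in Chiappori and Rochet [3]. The Lyapunov function in Section 5 adds Fukushima's regularized gap function [4] to a squared distance, as is done for continuous-time projection dynamics [13].

Section 2 states the algorithm. Section 3 contains a descent estimate and the pieces of the cycle, and Section 4 proves the main results. Section 5 treats a constant proximal parameter, and Section 6 lists what remains open. Norms are Euclidean, and $t_+=\max\{t,0\}$.

## 2. Algorithm and remarks

**Algorithm: The hybrid inexact LQP method**

Fix $\mu\in(0,1)$, $\sigma\in(0,1)$, $\tau\in[0,1)$, $\gamma>0$ and $x^0>0$.

*Step 1. Prediction.* Choose $\beta_k>0$ and $\tilde x^k>0$ so that the residual

$$\xi^k:=\beta_kF(\tilde x^k)+\tilde x^k-(1-\mu)x^k-\mu X_k^2(\tilde x^k)^{-1} \tag{5}$$

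satisfies $\|\xi^k\|\le\tau\|x^k-\tilde x^k\|$.

*Step 2. Correction.* Put

$$d^k=x^k-\tilde x^k+\frac{\xi^k}{1+\mu},\qquad \varphi_k=\frac{(x^k-\tilde x^k)^\top(x^k-\tilde x^k+\xi^k)}{1+\mu},\qquad \alpha_k^*=\frac{\varphi_k}{\|d^k\|^2},$$

and compute $x^{k+1}$ from (4).

The method of [14] is the case $\tau=\eta\sqrt{1-\mu^2}$ with $\eta\in(0,1)$ and $\gamma\in[1,2)$. If $\tilde x^k=x^k$, then $F(x^k)=0$ and the method stops at a solution. We disregard this case in the convergence proofs.

For each $\beta_k>0$ and $x^k>0$, equation (3) has exactly one positive solution ([2, Section 3], [14, Proposition 2.1]). We speak of the *exact method* when $\tilde x^k$ is always this solution. The exact method is admissible for every $\tau$.

**Remark 2.1.** The tolerance cannot be raised to $\tau=1$. Take $n=1$, $F\equiv1$, $x^k=1$, $\tilde x^k=\frac12$ and $\beta_k=\mu$. Then $\xi^k=-\frac12$ and $\varphi_k=0$, so the iterate stays at $1$, although the solution is $0$.

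We write

$$\theta=\frac{\mu}{1+\mu}<\frac12,\qquad r=1-\sigma,\qquad \alpha_k=\gamma\alpha_k^*,$$

and, dropping the index $k$ when convenient,

$$z=\tilde x,\qquad e=x-z,\qquad g=\frac{\beta F(z)}{1+\mu},\qquad h_j=\theta\,\frac{e_j^2}{z_j}\ge0 .$$

A superscript $+$ refers to the next iteration. Equation (5) and the definition of $\varphi$ become

$$g=d+h,\qquad \varphi=e^\top d-h^\top z,\qquad h^\top z=\theta\|e\|^2. \tag{6}$$

The error criterion gives $\varphi\ge\frac12(1-\tau)\|e\|^2$, and

$$(1-\tau)\|e\|\le\|d\|\le2\|e\|,\qquad \alpha\ge\gamma(1-\tau)/8. \tag{7}$$

For the exact method, $d=e$ and $\alpha=\gamma/(1+\mu)$. With

$$s=\frac{\sigma\gamma}{1+\mu},\qquad \Gamma(x,z)=(x-z)+\theta\frac{(x-z)^2}{z}=(x-z)\Big(1-\theta+\theta\frac xz\Big)\quad(x,z>0),$$

one iteration reads

$$g_j=\Gamma(x_j,z_j),\qquad x_j^+=\max\{rx_j,\ x_j-sg_j\}. \tag{8}$$

The partial derivatives satisfy

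$$\Gamma_x=1-2\theta+2\theta x/z>0,\qquad \Gamma_z=-(1-\theta)-\theta x^2/z^2<-\tfrac12,$$

and $\Gamma(x,\cdot)$ maps $(0,\infty)$ onto $R$. So the scalar equation $\Gamma(x,z)=g$ has a unique solution $z=Z(x,g)>0$, which increases with $x$ and decreases with $g$. Moreover,

$$|Z(x,g)-x|\le2|g|,\qquad Z(x,g)=x-g+O(g^2)\quad(g\to0), \tag{9}$$

where the second relation is uniform for $x$ in compact subsets of $(0,\infty)$.

## 3. Some lemmas

The first lemma sharpens [14, Lemma 4.1].

**Lemma 3.1.** *Let $p=P_{R^n_+}[x-\alpha g]$, $w=x-p$ and $b=w-\frac{\alpha}{2-\sigma}d$. For every $x^*\in\Omega^*$,*

$$\|x-x^*\|^2-\|x^+-x^*\|^2\ge\sigma\Big[(2-\sigma)\|b\|^2+2\alpha h^\top p+\frac{4-2\sigma-\gamma}{2-\sigma}\,\alpha\varphi\Big]. \tag{10}$$

**Proof.** Since $x^+=x-\sigma w$, the left side equals

$$2\sigma w^\top(p-x^*)+\sigma(2-\sigma)\|w\|^2 .$$

The projection satisfies $(w-\alpha g)^\top(p-x^*)\ge0$, and $g^\top(z-x^*)\ge0$ by (2). Using $p-z=e-w$ and (6), we get

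$$w^\top(p-x^*)\ge\alpha g^\top(p-z)=\alpha\big(\varphi-d^\top w+h^\top p\big).$$

Finally, $\alpha\|d\|^2=\gamma\varphi$ gives

$$(2-\sigma)\|w\|^2-2\alpha d^\top w=(2-\sigma)\|b\|^2-\frac{\gamma}{2-\sigma}\,\alpha\varphi .$$

Combining the three displays proves (10). □

**Lemma 3.2.** *Let $\inf_k\beta_k>0$. If $x^k\to\bar x$ and $e^k\to0$ along a subsequence, then $\bar x\in\Omega^*$.*

**Proof.** Along the subsequence, $z^k\to\bar x\ge0$ and $d^k\to0$. By (6),

$$F(z^k)\ge\frac{1+\mu}{\beta_k}d^k\to0,\qquad (z^k)^\top F(z^k)=\frac{1+\mu}{\beta_k}\big((z^k)^\top d^k+\theta\|e^k\|^2\big)\to0 .$$

Continuity of $F$ gives (1). □

The rest of this section prepares the counterexample. We first construct a periodic solution of (8), and only afterwards a mapping $F$ that produces it.

Call a scalar step $(x,z)\mapsto x^+$ of (8) *free* if $x-sg>rx$, and *clipped* if $x-sg<rx$. When $\gamma>2$, the following steps are available.

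**(a)** Any value $x^+>rx$ is reached by a free step, with $g=(x-x^+)/s$ and $z=Z(x,g)$.

**(b)** Let $c=(1-\mu)/2$. Then

$$\Gamma(x,cx)=\frac{1+\mu}{4c}\,x,\qquad s\,\Gamma(x,cx)=\frac{\sigma\gamma}{2(1-\mu)}\,x>\sigma x .$$

Hence every $z\in(0,cx]$ gives a clipped step, with $x^+=rx$.

**Definition 3.1.** A *loop* of length $N$ consists of positive vectors $x^0,\dots,x^N$ with $x^N=x^0$, positive vectors $z^0,\dots,z^{N-1}$, and one further vector $z^N\ge0$. We require that (8) hold for $k=0,\dots,N-1$, where its first equation defines $g^k$. We also require that each scalar step be free or clipped, and that each coordinate have at least one clipped step. The *form* of the loop is

$$Q(k,l)=(g^k)^\top(z^k-z^l),\qquad0\le k<l\le N .$$

The loop is *descending* if all these numbers are positive.

The vector $z^N$ is not a predictor; it will be the solution of the NCP. Multiplying a loop by $a>0$ multiplies its form by $a^2$. Placing two loops of equal length in separate groups of coordinates adds their forms.

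**Lemma 3.3.** *For every descending loop of length $N$ there are a strongly convex $C^\infty$ function $f$ with Lipschitz gradient and an $N$-periodic sequence $\beta_k>0$ with the following properties. For $F=\nabla f$, the loop is a nonconstant periodic orbit of the exact method, and $\Omega^*=\{z^N\}$. The iterates from every starting point near $x^0$ approach this orbit.*

**Proof.** Put $\psi_N(y)=\frac12\|y-z^N\|^2$. For $k=N-1,\dots,0$ in turn, define

$$\psi_k(y)=a_k+\omega_k(g^k)^\top(y-z^k)+\tfrac12\|y-z^k\|^2 .$$

First choose $a_k>\max_{l>k}\psi_l(z^k)$. Then choose $\omega_k>0$ so large that $\psi_k(z^l)<\psi_l(z^l)$ for all $l>k$. This is possible because $Q(k,l)>0$. We also require

$$1+\omega_k|\Gamma_z|\ge s\Gamma_x\quad\text{at all the points }(x_j^k,z_j^k). \tag{11}$$

At each $z^k$, $0\le k\le N$, the function $\psi_k$ is strictly larger than the others. Hence

$$\max_k\psi_k(y)=\tfrac12\|y\|^2+\ell(y),$$

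where $\ell$ is convex, piecewise affine, and affine near each $z^k$. Convolve $\ell$ with a smooth even probability density of small support. The result $\hat\ell$ is smooth and convex, has a bounded Hessian, and agrees with $\ell$ near each $z^k$.

Set $f=\frac12\|\cdot\|^2+\hat\ell$. Then $F(z^N)=0$, so strong convexity gives $\Omega^*=\{z^N\}$. For $k<N$,

$$F(y)=\omega_kg^k+y-z^k\quad\text{near }z^k .$$

Take $\beta_k=(1+\mu)/\omega_k$ for $k<N$ and extend it periodically. By uniqueness, the exact predictor at $x^k$ is $z^k$, so the loop is an orbit. It is nonconstant because it has clipped steps.

For $x$ near $x^k$, the predictor is given by the uncoupled equations

$$\Gamma(x_j,z_j)=g_j^k+(z_j-z_j^k)/\omega_k .$$

By the implicit function theorem, step $k$ is a smooth map near $x^k$ with diagonal Jacobian. At $x^k$, a clipped coordinate has derivative $r$. A free coordinate has derivative

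$$1-\frac{s\Gamma_x}{1+\omega_k|\Gamma_z|},$$

which lies in $[0,1]$ by (11). Every coordinate is clipped at least once. So the Jacobian at $x^0$ of the map over one period is diagonal with entries in $[0,r]$, and this map is a contraction near its fixed point $x^0$. □

The next lemma shows where the threshold comes from. A coordinate that rises slowly from $0$ to $1$ contributes about $-1/(2s)$ to $\sum_k(g^k)^\top z^k$. A coordinate that falls from $1$ towards $0$ by clipped steps with $z=cx$ contributes

$$W:=\frac{1+\mu}{4}\sum_{t\ge0}r^{2t}=\frac{1+\mu}{4\sigma(2-\sigma)} .$$

By the definition of $s$,

$$W>\frac1{2s}\iff\gamma>4-2\sigma . \tag{12}$$

We use this surplus to drive a wave that grows as it passes from one coordinate to the next.

**Lemma 3.4.** *Let $\gamma>4-2\sigma$. There are constants $\lambda>1$, $\varepsilon>0$, $M_1>0$ and an integer $k_0$ such that, for every $N>k_0$, some loop of length $N$ satisfies*

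$$Q(k,l)\ge\varepsilon\lambda^{2k}\quad(k\ge k_0),\qquad Q(k,l)\ge-M_1\quad(k<k_0),$$

*for all $l$ with $k<l\le N$.*

**Proof.** *Choice of constants.* For positive integers $L$ and $m$, let

$$R_L(m)=\frac1{sL}\sum_{i=1}^{\min\{m,L\}}\Big(1-\frac{i-1}{L}+\frac2{sL}\Big).$$

This is nondecreasing in $m$ and at most $R_L(L)$. As $L\to\infty$, we have $R_L(L)\to1/(2s)$, and $R_L(m)\to0$ for fixed $m$.

By (12), there is $m_0$ with $W(1-r^{m_0})>1/(2s)$. Fix $L$ so large that

$$R_L(L)<W(1-r^{m_0}),\qquad R_L(m_0)<W(1-r).$$

Treating $m\ge m_0$ and $m<m_0$ separately gives

$$\inf_{m\ge1}\big[W(1-r^m)-R_L(m)\big]>0 .$$

Both $1-r^m$ and $R_L(m)$ are bounded in $m$. We can therefore fix a large integer $T$, a number $\lambda>1$ close to $1$, and $\varepsilon>0$ such that

$$\frac{1+\mu}{4}(1-r^m)\sum_{t=0}^T\Big(\frac r\lambda\Big)^{2t}-\lambda^{2L}R_L(m)\ge\varepsilon,\qquad\forall m\ge1. \tag{13}$$

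Put $k_0=L+T$.

*The loop.* Index the coordinates by $j=L,\dots,N-1$, and set

$$x_j^k=\begin{cases}\lambda^j\max\{r^{N-j},\ 1-(j-k)/L\},&0\le k\le j,\\[2pt] \lambda^jr^{k-j},&j\le k\le N.\end{cases}$$

Since $j\ge L$, we have $x_j^0=\lambda^jr^{N-j}=x_j^N$. For $k<j$ use the free steps (a). For $j\le k<N$ use the clipped steps (b) with $z_j^k=cx_j^k$. Let $z^N=0$.

On $0\le k\le j$, the sequence $x_j^k$ is nondecreasing and convex in $k$, with increments at most $\lambda^j/L$. So, for $k<j$, the numbers $-g_j^k$ lie in $[0,\lambda^j/(sL)]$ and are nondecreasing in $k$. By the monotonicity of $Z$, the predictors $z_j^k$ are also nondecreasing for $k<j$.

*The form.* Fix $k<l$, and let $m=l-k$ and $q_j=g_j^k(z_j^k-z_j^l)$. There are three kinds of coordinates.

If $j\le k$, then $z_j^l\le r^mz_j^k$. Hence, by (b),

$$q_j\ge\frac{1+\mu}{4}(1-r^m)\lambda^{2j}r^{2(k-j)}\ge0 .$$

If $j>l$, then $g_j^k\le0$ and $z_j^k\le z_j^l$, so $q_j\ge0$.

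If $k<j\le l$, put $i=j-k\le m$. Either $g_j^k=0$, or $i\le L$ and $x_j^k<x_j^{k+1}=\lambda^j(1-(i-1)/L)$. In the second case, (9) gives

$$q_j\ge-|g_j^k|\,z_j^k\ge-\frac{\lambda^{2j}}{sL}\Big(1-\frac{i-1}{L}+\frac2{sL}\Big).$$

Thus the coordinates of the third kind contribute at least $-\lambda^{2k+2L}R_L(m)$ in total.

For $k\ge k_0$, the coordinates $j=k-T,\dots,k$ are all present, and (13) yields $Q(k,l)\ge\varepsilon\lambda^{2k}$. For $k<k_0$, take $M_1=\lambda^{2k_0+2L}R_L(L)$. □

The wave needs help during its first $k_0$ steps. Two more coordinates supply it. The idea is that a clipped step can leave a half-plane that contains both the current point and its predictor.

**Lemma 3.5.** *Let $\gamma>2$. There is $M_2>0$ such that, for all large integers $J$, some loop of length $N=2J+1$ in $R^2$ satisfies*

$$Q(k,l)\ge\frac{\sigma^2}{4sJ^2}\quad(k\le J/2),\qquad |Q(k,l)|\le M_2\quad(\text{all }k),$$

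*for all $l$ with $k<l\le N$.*

**Proof.** Let $K=\max\{2/c,1/r\}$ and $v=(1,-1)^\top$. Consider the positive vectors

$$B=(K,K+1)^\top,\qquad U=(1,2)^\top,\qquad A=rB,\qquad C=A-\tfrac\sigma2v .$$

They satisfy

$$U\le cB,\qquad v^\top A=-1+\sigma,\qquad v^\top B=v^\top C=v^\top U=-1 .$$

Starting at $x^0=A$, go to $C$ in $J$ equal steps, and then to $B$ in $J$ equal steps. For large $J$ these are free steps of type (a). Return from $B$ to $A$ in one step with $z^{2J}=U$, which is clipped in both coordinates by (b). Let $z^N=U$. All $g^k$ and $z^k$ are bounded independently of $J$, which gives $M_2$.

For $k<J$ we have $g^k=\frac{\sigma}{2sJ}v$, and by (9),

$$v^\top z^k=-1+\sigma-\frac{\sigma k}{J}-\frac{\sigma}{sJ}+O(J^{-2}).$$

For $J\le l\le N$ we have $v^\top z^l=-1+O(J^{-1})$. Both estimates are uniform in the index. Consequently, for large $J$,

$$v^\top(z^k-z^l)\ge\frac{\sigma}{2J}\qquad(k\le J/2,\ k<l\le N).$$

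Multiplying by $\sigma/(2sJ)$ proves the lower bound. □

## 4. Main results

**Theorem 4.1.** *Let $\mu,\sigma\in(0,1)$, $\tau\in[0,1)$ and $0<\gamma\le4-2\sigma$. If $\inf_k\beta_k>0$, then the sequence $\{x^k\}$ generated by the algorithm converges to a solution of the NCP.*

**Proof.** All three terms on the right of (10) are nonnegative. Hence $\|x^k-x^*\|$ is nonincreasing for every $x^*\in\Omega^*$, and summation gives

$$b^k\to0,\qquad\alpha_k(h^k)^\top p^k\to0 . \tag{14}$$

We first show that the negative part of $w^k$ tends to zero. Suppose $w_j<0$. Then $p_j=x_j+|w_j|>0$, so the projection is inactive in this coordinate and $w_j=\alpha(d_j+h_j)$. It follows that

$$(2-\sigma)b_j=(1-\sigma)w_j+\alpha h_j .$$

Multiplying by $w_j$ and using $|w_j|\le p_j$, we obtain

$$(1-\sigma)w_j^2\le(2-\sigma)\|b\|\,|w_j|+\alpha h^\top p .$$

Since $\sigma<1$, the claim follows from (14).

Next suppose that $\liminf_k\|e^k\|>0$. By (7) and $b^k\to0$, we then have $\liminf_k\|w^k\|>0$. The negative part of $w^k$ tends to zero, so $\liminf_k\sum_jw_j^k>0$. But $x^{k+1}=x^k-\sigma w^k$, and therefore $\sum_jx_j^k\to-\infty$. This contradicts $x^k>0$.

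Thus $\liminf_k\|e^k\|=0$. Since $\{x^k\}$ is bounded, Lemma 3.2 provides a cluster point $\bar x\in\Omega^*$. The nonincreasing sequence $\|x^k-\bar x\|$ must then tend to zero. □

**Remark 4.1.** The last term of (10) is largest at $\gamma=2-\sigma$. There it guarantees a decrease of

$$\big(1-(1-\sigma)^2\big)\frac{\varphi_k^2}{\|d^k\|^2},$$

compared with $\sigma\varphi_k^2/\|d^k\|^2$ in [14, (30)]. In this estimate, the cost of keeping the iterates positive is of second order in $1-\sigma$.

**Theorem 4.2.** *Let $\mu,\sigma\in(0,1)$ and $\gamma>4-2\sigma$. There are a dimension $n$, a strongly convex $C^\infty$ function $f$ on $R^n$ with Lipschitz gradient, and a periodic sequence $\beta_k>0$ with the following property. The NCP with $F=\nabla f$ has a unique solution, but the exact method has an attracting nonconstant periodic orbit. In particular, it fails to converge from a nonempty open set of starting points.*

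**Proof.** Note that $\gamma>2$. Take $\lambda,\varepsilon,M_1,k_0$ from Lemma 3.4 and $M_2$ from Lemma 3.5. Fix $a>0$ with $a^2\sigma^2/(4s)>M_1$. Choose $J\ge2k_0$ so large that Lemma 3.5 applies and

$$\varepsilon\lambda^J>a^2J^2M_2 .$$

Let $N=2J+1$. Place the loop of Lemma 3.4 next to $aJ$ times the loop of Lemma 3.5. For every $l>k$, the form of the combined loop satisfies

$$Q(k,l)\ge\begin{cases}a^2\sigma^2/(4s)-M_1,&k<k_0,\\ \varepsilon\lambda^{2k},&k_0\le k\le J/2,\\ \varepsilon\lambda^J-a^2J^2M_2,&k>J/2.\end{cases}$$

All three bounds are positive. The loop is therefore descending, and Lemma 3.3 completes the proof. □

A positive periodic sequence is bounded away from zero, and the exact method meets every tolerance. The two theorems thus give the exact range.

**Corollary 4.1.** *Fix $\mu,\sigma\in(0,1)$, $\tau\in[0,1)$ and $\gamma>0$. The following statements are equivalent.*

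(i) *In every dimension and for every solvable continuous monotone NCP, each sequence generated by the algorithm with $\inf_k\beta_k>0$ converges to a solution.*

(ii) $\gamma\le4-2\sigma$.

In particular, the largest safe value of the effective factor $\sigma\gamma$ is $2-2(1-\sigma)^2$. Raising $\gamma$ recovers part of what the convex combination takes away, but never all of it.

## 5. Exact predictors with a constant parameter

The proof of Theorem 4.2 changes $\beta_k$ by large factors within each period. We now show that, for small $\mu$ and $\sigma$, some variation of $\beta_k$ is necessary for such an example. When $\beta_k$ is constant, monotonicity of $F$ gives

$$(g^{k+1}-g^k)^\top(z^{k+1}-z^k)\ge0 . \tag{15}$$

To exploit this, put

$$\kappa=1-\theta-\frac s2=\frac{2-\sigma\gamma}{2(1+\mu)},\qquad V(x,e)=\frac s2e^2-\frac1{2s}(se-\sigma x)_+^2 .$$

For $x>0$ we have $0\le V(x,e)\le\frac s2e^2$. For one coordinate of (8), write

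$$\delta=x-x^+=\min\{\sigma x,sg\},\qquad \delta_0=\min\{\sigma x,se\},\qquad \nu=se-\delta_0=(se-\sigma x)_+ .$$

Since $g=e+h$ with $h\ge0$,

$$0\le\delta-\delta_0\le sh . \tag{16}$$

**Lemma 5.1.** *Suppose that $s\ge2\sigma$ and $\kappa\ge\frac94\theta$. Let $x,z,z^+$ be positive scalars, let $x^+$ be given by (8), and put $e^+=x^+-z^+$ and $g^+=\Gamma(x^+,z^+)$. Then*

$$V(x^+,e^+)-V(x,e)+(g^+-g)(z^+-z)\le-\frac{\sigma^2}{s}\,\nu x . \tag{17}$$

**Proof.** Let $y=e-e^+$ and $\rho=x/z$. Then $z^+-z=y-\delta$ and $ze^+-z^+e=e\delta-xy$. The identity

$$\Big(\frac{(e^+)^2}{z^+}-\frac{e^2}{z}\Big)(z^+-z)=(e^+-e)^2-\frac{(ze^+-z^+e)^2}{zz^+}$$

gives

$$(g^+-g)(z^+-z)=\delta y-(1-\theta)y^2-\theta\frac z{z^+}\Big(\frac{e\delta}{z}-\rho y\Big)^2 .$$

Convexity of $t\mapsto t_+^2$ gives

$$V(x^+,e^+)-V(x,e)\le-\delta_0y+\frac s2y^2-\frac\sigma s\nu\delta .$$

If $\nu>0$, then $\delta=\sigma x$, so $\nu\delta=\sigma\nu x$ in all cases. It remains to prove

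$$(\delta-\delta_0)y\le\kappa y^2+\theta\frac z{z^+}\Big(\frac{e\delta}{z}-\rho y\Big)^2 . \tag{18}$$

Put $a=se^2/z$, so that $\delta-\delta_0\le\theta a$ by (16). Inequality (18) is clear if $\delta=\delta_0$, if $y\le0$, or if $y\ge\frac49a$. We may therefore assume that $\delta>\delta_0$ and $y=ta$ with $0<t<\frac49$. Then $e\ne0$ and $\delta_0=se<\sigma x$, so $e<x/2$. After division by $\theta a^2$, it suffices to show that

$$t-\frac94t^2\le\frac z{z^+}\Big(\frac{\delta}{se}-\rho t\Big)^2 . \tag{19}$$

*Case $e>0$.* Here $e<z$, $\rho<2$ and $y<a<se<\delta$. In particular $z^+<z$. The right side of (19) is therefore at least $(1-2t)^2$, and

$$(1-2t)^2-t+\tfrac94t^2=\big(1-\tfrac52t\big)^2\ge0 .$$

*Case $e<0$.* Here $\rho<1$ and $\delta=sg=se(1-\theta+\theta\rho)$. Hence

$$\frac\delta{se}-\rho t=(1-\rho)(1-\theta)+\rho(1-t)\ge(1-\theta)(1-t).$$

Since $|e|<z$, we have $|\delta|<sz$ and $y<\frac49sz$. The hypothesis on $\kappa$ means that $s\le2-\frac{13}2\theta$. Therefore

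$$\frac{z^+}{z}\le1+\frac{13}9s\le4-8\theta\le4(1-\theta)^2 .$$

The right side of (19) is thus at least $\frac14(1-t)^2$, and

$$(1-t)^2-4t+9t^2=(1-3t)^2+t^2>0 .$$

This proves (19) in both cases. □

**Theorem 5.1.** *Let $\mu,\sigma\in(0,1)$, and consider the exact method with $\beta_k\equiv\beta>0$.*

(i) *If $0<\sigma\gamma<2-\frac92\mu$, then $\{x^k\}$ converges to a solution of the NCP.*

(ii) *If $\sigma\gamma>2+2\mu$, then there is a one-dimensional NCP, with $F$ affine and strictly increasing, on which the method has an orbit of period two.*

**Proof.** (i) The hypothesis gives $\kappa>\frac94\theta$. By Theorem 4.1, we may assume that $\gamma>4-2\sigma$. Then

$$2(1-\sigma)^2>2-\sigma\gamma>\tfrac92\mu ,$$

so $1-\sigma>\mu$ and $\gamma>2+2\mu$. Hence $s>2\sigma$, and Lemma 5.1 applies.

Fix $x^*\in\Omega^*$ and consider one coordinate. Since $\delta\le sg$ and $x^*\ge0$,

$$\tfrac12(x^+-x^*)^2-\tfrac12(x-x^*)^2\le-sg(z-x^*)+sgz-\delta x+\tfrac12\delta^2 .$$

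We have $gz=ex-(1-\theta)e^2$. Also $\delta_0\le\delta<x$ and $|\delta_0|\le s|e|$, so

$$-\delta x+\tfrac12\delta^2\le-\delta_0x+\tfrac12\delta_0^2\le-\delta_0x+\tfrac12s^2e^2 .$$

Consequently,

$$\tfrac12(x^+-x^*)^2-\tfrac12(x-x^*)^2\le-sg(z-x^*)+\nu x-s\kappa e^2 . \tag{20}$$

Add $s/\sigma^2$ times (17) to (20), sum over the coordinates, and use (2) and (15). The nonnegative quantity

$$E_k=\frac12\|x^k-x^*\|^2+\frac s{\sigma^2}\sum_jV(x_j^k,e_j^k)$$

then satisfies

$$E_{k+1}\le E_k-s\kappa\|e^k\|^2 .$$

So $\{x^k\}$ is bounded and $e^k\to0$. By Lemma 3.2, there is a cluster point $\bar x\in\Omega^*$. With $x^*=\bar x$, the nonincreasing sequence $E_k$ tends to zero along a subsequence. Hence $E_k\to0$ and $x^k\to\bar x$.

(ii) Now $s>2$. For small $\epsilon>0$, put

$$x^0=1+\epsilon,\qquad x^1=1,\qquad g^0=-g^1=\epsilon/s,\qquad z^i=Z(x^i,g^i).$$

These data define free steps from $x^0$ to $x^1$ and back. By (9),

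$$z^0-z^1=(1-2/s)\epsilon+O(\epsilon^2)>0 .$$

The affine function determined by $\beta F(z^i)=(1+\mu)g^i$, $i=0,1$, is therefore strictly increasing and has a positive zero. The exact method started at $x^0$ alternates between $x^0$ and $x^1$. □

**Remark 5.1.** The experiments in [14] use $\mu=0.01$. For this weight, the exact method with constant $\beta_k$ converges for $\sigma\gamma<1.955$ and can cycle for $\sigma\gamma>2.02$, whatever the value of $\sigma\in(0,1)$. At $\sigma=0.1$, for example, every $\gamma<19.55$ is safe in that setting. Once $\beta_k$ may vary, the range ends at $\gamma=3.8$.

## 6. Conclusion

For $\mu,\sigma\in(0,1)$, tolerances below $1$ and proximal parameters bounded away from zero, the hybrid inexact LQP method converges on all solvable continuous monotone NCPs exactly when $\gamma\le4-2\sigma$. With exact predictors and a constant proximal parameter, the limit on $\sigma\gamma$ is instead $2+O(\mu)$.

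The cycle of Theorem 4.2 uses a nonlinear mapping, the exact predictor, and a dimension that depends on the parameters. We have not determined whether the range is larger in a fixed dimension, for affine $F$, or for the explicit predictor of [14, Section 5]. Theorem 4.1 remains a sufficient condition in each of these cases. The gap between the two bounds of Theorem 5.1 is also open.
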